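# A self-concordant exterior penalty function for linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

This paper gives a complexity theory for Newton's method on penalty functions that vanish on the feasible set. For a linear semi-infinite program in $n$ variables with a nonempty bounded feasible set, we integrate a power of the violation over the convex hull of the constraints. The sequential penalty method then finds a point with violation at most $\varepsilon$, and objective value at most the optimum, in $O(\sqrt n\log(nR/\varepsilon))$ Newton steps. Here $R$ measures the data, and the integrals are taken to be exact. No interior point is needed. If the constraint is convex in an index that ranges over a convex body in $\mathbb R^p$, the ordinary quadratic integral penalty needs $O(p\log(R/\varepsilon))$ steps. We also give explicit penalties for linear and conic programs. For finitely many linear inequalities we determine, up to a constant in the exponent, how far from exact a self-concordant penalty must be.

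*Key words:* Semi-infinite programming, exterior penalty functions, self-concordance, Newton's method, complexity.

## Introduction

The standard objection to an exterior penalty function is that its parameter $\mu$ must tend to zero, so that the unconstrained problems appear to become ever harder. For this reason Conn and Gould (1987) set aside the integral penalty function that Pietrzykowski (1970) had proposed for semi-infinite programming. They divided the integral by the volume of the set of violated constraints, and showed that the quotient is exact for regular convex–concave problems. Their goal was a globally convergent second-order method in which all the violations take part. They left its rate of convergence for future work.

Barrier functions once faced the same objection. It was removed by Renegar (1988) and by Nesterov and Nemirovskii (1994). The latter proved that every convex body in $\mathbb R^n$ has a self-concordant barrier whose path can be followed to accuracy $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ Newton steps.

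We know of no corresponding theory for penalties that vanish on the feasible set. The available worst-case bounds are powers of $1/\varepsilon$ (see Cartis, Gould and Toint (2011) and Lan and Monteiro (2013)). The results for Newton's method are asymptotic (Gould (1989)), or give finite termination without a polynomial bound (Mangasarian (2004)). Recent analyses of non-interior Newton methods concern other functions. The polynomial method of Dai et al. (2026) for symmetric cones contains a barrier term. The quasi-self-concordant penalties of Laude (2026), such as the exponential, are nonzero at feasible points.

In this paper we supply such a theory for linear semi-infinite programs. Our main finding is that, in the convex–concave case, the classical integral penalties are already self-concordant in a scale-free sense, with constants that depend on neither the data nor the dimensions. With the quadratic penalty, each Newton step allows $\mu$ to be reduced by a universal constant factor. With a higher power, the number of steps matches the bound for the universal barrier. We do not improve on the bounds for interior methods.

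Two ideas are borrowed from the theory of barriers. One is the local analysis of Newton's method. The other is the derivation of self-concordance from a comparison of moments on a convex set, which underlies both the universal barrier and the entropic barrier of Bubeck and Eldan (2019). In our setting the domain of integration moves with $x$ and disappears at feasibility, and the unit of length has to shrink with the penalty.

In Section 1 we define the penalty functions, and in Section 2 we analyse Newton's method. Section 3 treats the convex–concave case. In Section 4 we remove all assumptions of convexity in the index, give explicit formulae, and prove a lower bound. Conclusions are drawn in Section 5.

## 1. The problem and the penalty function

Let $T$ be compact, let $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ be continuous, and let $c$ have Euclidean length $|c|=1$. The problem is

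$$\text{SIP:}\quad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)=c^Tx\quad\text{subject to}\quad \phi(x,t)=b(t)-a(t)^Tx\ge0\ \ \forall t\in T.$$

The minimization of a linear function over any closed convex set can be put in this form. We write $X$ for the feasible set and $f^*$ for the optimal value. With $s_+=\max(s,0)$, put

$$g=-\phi,\qquad v(x)=\max_{t\in T}g(x,t)_+,\qquad M(x)=\max_{t\in T}|g(x,t)|.$$

**Assumption 1.** $X$ is nonempty, and a number $R\ge2$ is known such that $|a(t)|\le R$ and $|b(t)|\le R$ on $T$, and $\max_t a(t)^Tx\ge|x|/R$ for all $x$.

Such an $R$ exists whenever $X$ is nonempty and bounded. The interior of $X$ may be empty. Under Assumption 1 we have $|x|\le R(v(x)+R)$ and $M(x)\le R(1+|x|)$. Hence, for $0<\varepsilon\le1$,

$$v(x)>\varepsilon\quad\Longrightarrow\quad v(x)/M(x)\ge\varepsilon/(3R^3).\tag{1.1}$$

When $T$ is a convex body in $\mathbb R^p$, let $\nu$ be the uniform probability measure on $T$, and define

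$$\Omega(x)=\{t\in T: g(x,t)>0\},\qquad I_k(x)=\int_{\Omega(x)}g(x,t)^k\,d\nu(t).$$

Pietrzykowski's penalty term is a multiple of $I_1$, and that of Conn and Gould is $I_1/I_0$. We shall use

$$\rho(x,\mu)=\mu f(x)+P_k(x),\qquad P_k=I_k^{2/k},\qquad k=2,4,6,\dots\tag{1.2}$$

Thus $P_2$ is the usual quadratic penalty. The property that we shall establish for $P_k$ is the following.

**Definition.** Let $\kappa\ge1$, and let $P:\mathbb R^n\to[0,\infty)$ vanish precisely on $X$. We call $P$ a *$\kappa$-self-concordant penalty* for $X$ if

(i) $N=\sqrt P$ is convex;

(ii) $P$ is twice continuously differentiable outside $X$, with Hessian $H$; and

(iii) for all $x\notin X$ and all $h,w\in\mathbb R^n$,

$$\limsup_{s\to0}\frac{|w^T(H(x+sh)-H(x))w|}{|s|}\le2\|h\|_x\,w^TH(x)w,\qquad \|h\|_x=\Big(\frac{\kappa\,h^TH(x)h}{P(x)}\Big)^{1/2}.$$

If $P$ is three times continuously differentiable outside $X$, then (iii) is equivalent to

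$$|P'''|\le2(\kappa/P)^{1/2}(P'')^{3/2}\quad\text{along every line}.\tag{1.3}$$

This is because a symmetric trilinear form attains its Euclidean norm on the diagonal (Nesterov and Nemirovskii (1994, Appendix 1)). Condition (1.3) is the usual self-concordance inequality for $\kappa P/P(x)$ at the point $x$.

The definition is preserved by positive scaling and by affine substitutions. From (i) we obtain

$$(h^T\nabla P)^2\le2P\,h^THh.\tag{1.4}$$

Throughout, $C$ denotes an absolute constant, not always the same one. The constants implied by $O(\cdot)$ are also absolute.

## 2. Newton's method

In this section $P$ is any $\kappa$-self-concordant penalty for $X$.

**Lemma 2.1.** *If $x\notin X$ and $r=\|h\|_x<\frac12$, then $x+h\notin X$ and*

$$(1-2r)P(x)\le P(x+h)\le\frac{P(x)}{1-2r},\qquad(1-2r)H(x)\preceq H(x+h)\preceq\frac{H(x)}{1-2r}.$$

**Proof.** Consider $x_s=x+sh$ for as long as it remains outside $X$, and put $r(s)=\|h\|_{x_s}$. By (iii) and (1.4), each of the functions $w^TH(x_s)w$ and $P(x_s)$ is locally Lipschitz, with derivative at most $2r(s)$ times its value in modulus. Hence $|(r^2)'|\le4r^3$, and so $r(s)\le r/(1-2rs)$. Integration gives the stated bounds at $x_s$, with $rs$ in place of $r$. In particular $P(x_s)$ stays bounded away from zero, so the argument extends to $s=1$. □

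Suppose from now on that $X$ is nonempty and contains no line. Then $H$ is positive definite outside $X$. Indeed, if $\|h\|_x=0$ with $h\neq0$, the lemma makes the convex function $P$ constant on a line. It is then constant on every parallel line, including one that meets $X$.

For $x\notin X$ and a vector $y$, put

$$\|y\|_x^*=\Big(\frac{\kappa\,y^TH(x)^{-1}y}{P(x)}\Big)^{1/2},\qquad\lambda(x,y)=\|\nabla P(x)-y\|_x^*.$$

By (1.4), $\|\nabla P(x)\|^*_x\le\sqrt{2\kappa}$. The *Newton step for $y$* is

$$x_+=x-H(x)^{-1}(\nabla P(x)-y).$$

For $y=-\mu c$ it is the Newton step for $\mu f+P$.

**Lemma 2.2.** *If $\lambda=\lambda(x,y)\le\frac1{10}$, then $x_+\notin X$ and $\lambda(x_+,y)\le\frac{25}{16}\lambda^2\le\frac1{64}$. Moreover there is a unique $\hat x\notin X$ with $\nabla P(\hat x)=y$, and $\|\hat x-x\|_x\le2\lambda$.*

**Proof.** The step $h=x_+-x$ has $\|h\|_x=\lambda$, and

$$\nabla P(x_+)-y=\int_0^1(H(x+sh)-H(x))h\,ds.$$

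By Lemma 2.1 this vector has norm at most $\lambda^2/(1-2\lambda)$ in $\|\cdot\|_x^*$. Passing between the norms at $x$ and at $x_+$ costs a factor of at most $(1-2\lambda)^{-1}\le\frac54$. This proves the first claim.

If the step is repeated, the lengths of the steps in $\|\cdot\|_x$ are at most $\lambda(\frac54\cdot\frac5{32})^i$, $i=0,1,\dots$. Their sum is at most $2\lambda$. The limit $\hat x$ therefore lies outside $X$ and satisfies $\nabla P(\hat x)=y$. It is unique because $P$ is convex and $H(\hat x)$ is positive definite. □

Our first consequence concerns feasibility alone. It needs neither a penalty parameter nor a special starting point.

**Theorem 2.3.** *Suppose $X$ is nonempty and contains no line, and let $\theta=1/(15\sqrt\kappa)$. Then, for every $x\notin X$,*

$$P\big(x-\theta H(x)^{-1}\nabla P(x)\big)\le\Big(1-\frac{\theta}{200\kappa}\Big)P(x).$$

**Proof.** Let $\lambda=\lambda(x,0)\le\sqrt{2\kappa}$. We have $\lambda>\frac1{10}$, since otherwise Lemma 2.2 would give a minimizer of $P$ outside $X$. The step has length $\theta\lambda<\frac1{10}$, so the Hessian along it is at most $\frac54H(x)$. By Taylor's theorem, $P$ decreases by at least $\theta\lambda^2(1-\frac58\theta)P(x)/\kappa$. □

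For optimization we need a condition on the growth of $N=\sqrt P$. It will be verified for each of our penalties.

**Assumption 2.** $X$ is nonempty, and there are a sublinear function $N_\infty$ and a known $\Gamma\ge2$ such that, for all $x$,

$$|x|/\Gamma\le N_\infty(x)\le\Gamma|x|,\qquad|N(x)-N_\infty(x)|\le\Gamma.$$

The method has two phases, of which the second is the classical sequential penalty method.

*Starting phase.* Put

$$x=x_0=-5\Gamma^2c,\quad y_0=\nabla P(x_0),\quad\mu_0=-c^Ty_0,\quad d=-\mu_0c-y_0,\quad\tau=0.$$

While $\tau<1$, increase $\tau$ by the largest $\Delta\le1-\tau$ with $\Delta\|d\|_x^*\le\frac1{16}$, and take one Newton step for $y_0+\tau d$.

*Main phase.* Put $\mu=\mu_0$. Repeatedly multiply $\mu$ by $1-1/(20\sqrt\kappa)$ and take one Newton step for $\mu f+P$.

**Lemma 2.4.** *Under Assumption 2, $0<\mu_0\le12\Gamma^4$. The starting phase ends after $O(\sqrt\kappa\log(\kappa\Gamma))$ steps, with $\lambda(x,-\mu_0c)\le\frac1{64}$.*

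**Proof.** See Appendix 1. □

**Theorem 2.5.** *Suppose Assumption 2 holds and $0<\delta\le1$. After $O(\sqrt\kappa\log(\kappa\Gamma/\delta))$ Newton steps in all, the method has a point $x$ with $f(x)\le f^*$ and $N(x)\le\delta$.*

**Proof.** If $\lambda(x,-\mu c)\le\frac1{64}$, then $\|\mu c\|_x^*\le\sqrt{2\kappa}+\frac1{64}\le\frac32\sqrt\kappa$. The reduction of $\mu$ therefore raises $\lambda$ to at most $\frac1{64}+\frac3{40}<\frac1{10}$. By Lemma 2.2, the Newton step restores the bound $\frac1{64}$.

Let $x$ be such an iterate, let $\nabla P(\hat x)=-\mu c$, and let $x^*$ minimize $f$ over $X$. Since $N$ is convex and $N(x^*)=0$,

$$\mu(f^*-f(\hat x))=(\hat x-x^*)^T\nabla P(\hat x)\ge2P(\hat x).$$

As $\|\hat x-x\|_x\le\frac1{32}$, we have $P(\hat x)\ge\frac{15}{16}P(x)$ and

$$\mu|f(x)-f(\hat x)|\le\frac{P(x)}\kappa\,\|\mu c\|_x^*\,\|\hat x-x\|_x\le\frac{P(x)}{20}.$$

Hence $P(x)\le\mu(f^*-f(x))$, and in particular $f(x)\le f^*$.

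Assumption 2 gives $|x|\le\Gamma(N(x)+\Gamma)$ and $|x^*|\le\Gamma^2$. Thus $N^2\le\mu(2\Gamma^2+\Gamma N)$ at $x$. Once $\mu\le\delta^2/(3\Gamma^2)$, we have $N^2\le\delta^2(2+N)/3$, which forces $N\le\delta$. By Lemma 2.4, this happens within the stated number of steps. □

## 3. The convex–concave case

For linear problems, the hypothesis of Conn and Gould's Corollary 2.3, that $\phi(x,\cdot)$ be convex for every $x$, takes the following form.

**Assumption 3.** $T$ is a convex body in $\mathbb R^p$, $a$ is affine and $b$ is convex.

For $x\notin X$, the set $\Omega(x)$ is then convex and has positive volume. The zero set of $g(x,\cdot)$ lies in its boundary and so has volume zero.

**Theorem 3.1.** *Under Assumption 3, $P_k$ is a $Ck$-self-concordant penalty for $X$, for every even $k\ge2$. The constant $C$ does not depend on $n$, $p$, $T$, $a$ or $b$.*

The proof uses two estimates. Given a probability measure $\pi$, write $\sigma(u)=(E_\pi u^2)^{1/2}$.

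**Lemma 3.2.** (i) *If $\pi$ has a log-concave density and $u_1,u_2,u_3$ are affine, then*

$$C^{-1}\sigma(u_1)\sigma(u_2)\sigma(u_3)\le E_\pi|u_1u_2u_3|\le C\sigma(u_1)\sigma(u_2)\sigma(u_3).$$

(ii) *Let $g$ be continuous, concave and somewhere positive on the convex body $T$. Let $\pi$ be uniform on $\Omega=\{g>0\}$, and let $\ell$ and $u$ be affine. Then*

$$\limsup_{s\to0}\frac1{|s|}\int_{\{|g|\le|s\ell|\}}u^2\,d\nu\le C\,\nu(\Omega)\,\sigma(u)^2\,\frac{\sigma(\ell)}{\sigma(g)}.$$

**Proof.** See Appendix 2. □

**Proof of Theorem 3.1.** The function $\sqrt{P_k}$ is the $L^k(\nu)$ norm of $g(x,\cdot)_+$. It is therefore convex, and it vanishes precisely on $X$. Fix $x\notin X$ and $h$, and put $\ell(t)=a(t)^Th$.

*The case $k=2$.* By dominated convergence, $P_2$ has the continuous Hessian

$$H(x)=2\int_{\Omega(x)}aa^T\,d\nu$$

outside $X$. Put $u=a^Tw$. The sets $\Omega(x+sh)$ and $\Omega(x)$ differ only where $|g|\le|s\ell|$. In the notation of Lemma 3.2(ii),

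$$w^TH(x)w=2\nu(\Omega)\sigma(u)^2,\qquad\|h\|_x=\sqrt{2\kappa}\,\sigma(\ell)/\sigma(g).$$

That lemma thus gives condition (iii) with an absolute constant $\kappa$.

*The case $k\ge4$.* We first make the integrand a power of an affine function. Put $j=k-1$ and $z(t,\beta)=a(t)^Tx-\beta$. Then

$$I_k(x+sh)=k\int_T\int_{b(t)}^\infty(z+s\ell)_+^{\,j}\,d\beta\,d\nu(t).$$

Since $j\ge3$ and $\{z=0\}$ is a hyperplane, $I_k$ is three times continuously differentiable.

Let $D$ be the bounded convex set $\{(t,\beta):t\in T,\ \beta\ge b(t),\ z>0\}$. Let $m_1$, $V$ and $S$ be the mean, variance and third central moment of $\ell/z$ under the probability density proportional to $z^j$ on $D$. With $\tilde s=s/(1+sm_1)$, we have

$$1+s\ell/z=(1+sm_1)\big(1+\tilde s(\ell/z-m_1)\big).$$

Comparing Taylor polynomials of degree three gives

$$\frac{I_k(x+sh)}{I_k(x)}=(1+sm_1)^j\Big(1+\tbinom j2V\tilde s^2+\tbinom j3S\tilde s^3\Big)+o(s^3).$$

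Raise this to the power $2/k$, and put $q=2j/k\in[\frac32,2)$. The derivatives of $P=P_k$ along $h$ are

$$P''/P=q(q-1)m_1^2+q(j-1)V,\tag{3.1}$$

$$P'''/P=q(q-1)(q-2)m_1^3+3q(q-2)(j-1)m_1V+q(j-1)(j-2)S.\tag{3.2}$$

Now let $\pi$ have density proportional to $z^{j-3}$ on $D$. This density is log-concave, and $u=\ell-m_1z$ is affine. By Lemma 3.2(i),

$$V=\frac{E_\pi zu^2}{E_\pi z^3}\ge\frac{\sigma(u)^2}{C\sigma(z)^2},\qquad|S|\le\frac{E_\pi|u|^3}{E_\pi z^3}\le\frac{C\sigma(u)^3}{\sigma(z)^3}.$$

Thus $|S|\le CV^{3/2}$. Writing $Q=P''/P$, we see from (3.1) that $m_1^2\le\frac43Q$ and $(j-1)V\le Q$. The first two terms of (3.2) are therefore at most $CQ^{3/2}$ in modulus, and the last is at most $C\sqrt k\,Q^{3/2}$. This is (1.3) with $\kappa=Ck$. □

We next relate the integrals to the largest violation. The argument is the contraction towards the worst index that Conn and Gould used for their Lemma 2.2.

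**Lemma 3.3.** *Under Assumption 3, for $x\notin X$ and $k\ge1$,*

$$I_k^{1/k}\ge\frac v2\Big(\frac v{4M}\Big)^{p/k}\qquad\text{and}\qquad\frac{k}{k+p}\,v\le\frac{I_k}{I_{k-1}}\le v.\tag{3.3}$$

**Proof.** Let $g(x,t^*)=v$ and $0<\theta\le1$. Restrict the integral $I_k$ to $t^*+\theta(T-t^*)$. By the concavity of $g$,

$$I_k\ge\theta^p\int_T\big((1-\theta)v+\theta g\big)_+^k\,d\nu,$$

with equality at $\theta=1$. The choice $\theta=v/(4M)$ gives the first inequality. The left derivative of the right-hand side at $\theta=1$ must be nonnegative, so $pI_k+k(I_k-vI_{k-1})\ge0$. Finally, $I_k\le vI_{k-1}$ because $g\le v$. □

The quotient in (3.3), which for $k=1$ is the Conn–Gould penalty term, thus provides a stopping test that involves no maximization over $T$.

**Theorem 3.4.** *Suppose Assumptions 1 and 3 hold, $k\geq2$ is even and $0<\varepsilon\le1$. Applied to (1.2), the method of Section 2 finds $x$ with $f(x)\le f^*$ and $v(x)\le\varepsilon$ in*

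$$O\Big(\sqrt k\log k+\frac{k+p}{\sqrt k}\log\frac R\varepsilon\Big)$$

*Newton steps. This is $O(p\log(R/\varepsilon))$ for $k=2$, and $O(\sqrt p\log(pR/\varepsilon))$ for $k=2\lceil p/2\rceil$.*

**Proof.** Let $N_\infty(x)$ be the $L^k(\nu)$ norm of $(a^Tx)_+$. This function is sublinear, is at most $R|x|$, and differs from $N$ by at most $R$. Lemma 3.3 with $b=0$ gives $N_\infty(x)\ge|x|/\Gamma$, where $\Gamma=2R(4R^2)^{p/k}$. So Assumption 2 holds.

By (1.1) and (3.3), $v(x)>\varepsilon$ implies

$$N(x)>\delta:=\frac\varepsilon2\Big(\frac{\varepsilon}{12R^3}\Big)^{p/k}.$$

The result follows from Theorems 2.5 and 3.1. □

For $k=2$, the Newton direction in Theorem 2.3 is the least squares solution of the violated constraints, taken as equations. Under Assumptions 1 and 3, a universal fraction of this step reduces the quadratic penalty by a universal factor, from every infeasible point.

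## 4. The general case

We now drop Assumption 3. Let $\hat T\subset\mathbb R^{n+1}$ be the convex hull of the vectors $(a(t),b(t))$, $t\in T$. It is a convex body in its affine hull. Using $\hat T$ as the index set adds all convex combinations of the constraints, and changes none of $X$, $v$ and $R$. The new functions $a$ and $b$ are coordinates, so Assumption 3 holds with $p\le n+1$. Theorems 3.1 and 3.4 therefore give the following.

**Theorem 4.1.** *Let SIP be any linear semi-infinite program satisfying Assumption 1. Form $P_k$ by integrating over $\hat T$, with $k=2n$. Then $P_k$ is an $O(n)$-self-concordant penalty for $X$. For $0<\varepsilon\le1$, the method of Section 2 finds $x$ with $f(x)\le f^*$ and $v(x)\le\varepsilon$ in $O(\sqrt n\log(nR/\varepsilon))$ Newton steps.*

As with the universal barrier, the integrals may be expensive. We give two cases in which no quadrature is needed.

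**Example (linear programming).** Given $m\ge2$ linear inequalities $g_i(x)\le0$, let $T$ be the unit simplex, of dimension $m-1$, and put $g(x,t)=\sum t_ig_i(x)$. By the Hermite–Genocchi formula (see de Boor (2005)),

$$I_k=\binom{k+m-1}{k}^{-1}[g_1,\dots,g_m]\,(\cdot)_+^{k+m-1},\tag{4.1}$$

where the brackets denote a divided difference. The first and second derivatives are obtained by repeating nodes. Each Newton step thus takes polynomially many arithmetic operations and root extractions. Under Assumption 1, Theorem 3.4 gives a bound of $O(\sqrt m\log(mR/\varepsilon))$ steps.

For instance, if $m=k=2$ and $g_1>0\ge g_2$, then

$$P_2=\frac{g_1^3}{3(g_1+|g_2|)}.$$

The penalty vanishes on the feasible set, yet at an infeasible point it registers how close the satisfied constraint is to being violated.

The second case is that of a constraint $\bar b-Ax\in K$, where $K$ is a closed convex pointed cone with an interior point $e$. This is SIP with $T=\{t\in K^*:t^Te=1\}$ and $\phi=t^T(\bar b-Ax)$.

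Let $B$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $K$, with $B(e)=0$ and $B=+\infty$ outside the interior of $K$. We use the following standard properties (Nesterov and Nemirovskii (1994, Chapter 2)). We have $\vartheta\ge1$, the function $B$ is nonincreasing along directions in $K$, and

$$B(sz)=B(z)-\vartheta\log s,\qquad z^T\nabla B(z)=-\vartheta,\qquad\nabla^2B(z)z=-\nabla B(z).$$

Also $(B')^2\le\vartheta B''$ and $|B'''|\le2(B'')^{3/2}$ along every line. Define

$$N_K(u)=\inf_{s>0}s^2e^{B(u+se)/\vartheta}=\inf_{s>0}s\,e^{B(e+u/s)/\vartheta}.\tag{4.2}$$

The expression being minimized is a multiplicative potential of the kind used by Karmarkar (1984) and Iri and Imai (1986).

**Theorem 4.2.** *The function $N_K^2$ is a $C\vartheta$-self-concordant penalty for $K$. If Assumption 1 holds and $0<\varepsilon\le1$, the method of Section 2 with $P(x)=N_K(\bar b-Ax)^2$ finds $x$ with $f(x)\le f^*$ and $v(x)\le\varepsilon$ in $O(\sqrt\vartheta\log(\vartheta R/\varepsilon))$ Newton steps.*

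**Proof.** The last expression in (4.2) minimizes the perspective of a convex function, so $N_K$ is sublinear. For $u\in K$ we have $B(e+u/s)\le0$, and so $N_K(u)=0$.

For $u\notin K$, let $v=\max_T(-t^Tu)$ and $M=\max_T|t^Tu|$. Then $u+ve\in K$ and $Me-u\in K$, and only values $s>v$ matter in (4.2). Monotonicity gives $B(u+se)\ge-\vartheta\log(M+s)$ and $B(u+2ve)\le-\vartheta\log v$. Therefore

$$v^2/(2M)\le N_K(u)\le4v.\tag{4.3}$$

Put $\Phi(u,s)=2\vartheta\log s+B(u+se)$. This tends to infinity at both ends of the interval $v<s<\infty$. At a stationary point in $s$, we have $e^T\nabla B=-2\vartheta/s$, and hence

$$\Phi_{ss}\ge4\vartheta/s^2-2\vartheta/s^2>0.$$

So the minimizer $s(u)$ is unique and twice continuously differentiable. The function $\Psi(u)=\Phi(u,s(u))$ has gradient $\nabla B(u+s(u)e)$, and is therefore three times continuously differentiable.

Fix a direction $h$, and let $s'$ be the derivative of $s(u)$ along $h$. Both $\Phi_s$ and its derivative along $(h,s')$ vanish. It follows that the first three derivatives of $\Psi$ along $h$ equal those of $\Phi$ along $(h,s')$. Put

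$$z=u+se,\qquad\alpha=s'/s,\qquad w=h+s'e,\qquad\bar w=w-\alpha z,\qquad\beta=\bar w^T\nabla B(z),$$

and let $|\cdot|_z$ be the norm defined by $\nabla^2B(z)$. Then

$$\Psi'=\vartheta\alpha+\beta,\qquad\Psi''=|\bar w|_z^2-\vartheta\alpha^2-2\alpha\beta,\qquad|\Psi'''|\le2|w|_z^3+4\vartheta|\alpha|^3.$$

For $P=N_K^2=\exp(2\Psi/\vartheta)$, this gives

$$Q:=\frac{\vartheta P''}{2P}=\Psi''+\frac{2\Psi'^2}\vartheta=|\bar w|_z^2+\frac{\beta^2+\Psi'^2}\vartheta.$$

Hence $|\Psi'|\le\sqrt{\vartheta Q}$, $|\Psi''|\le Q$, $\sqrt\vartheta|\alpha|\le2\sqrt Q$ and $|w|_z\le3\sqrt Q$. Consequently

$$\frac{\vartheta|P'''|}{2P}=\Big|\Psi'''+\frac{6\Psi'\Psi''}\vartheta+\frac{4\Psi'^3}{\vartheta^2}\Big|\le96\,Q^{3/2},$$

which is (1.3) with $\kappa=1152\vartheta$.

Finally, by (4.3), Assumption 2 holds with $N_\infty(x)=N_K(-Ax)$ and $\Gamma=2R^3$. By (1.1) and (4.3), it suffices to apply Theorem 2.5 with $\delta=\varepsilon^2/(6R^3)$. □

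The lower estimates in (3.3) and (4.3) allow $\sqrt P$ to be much smaller than the violation, whereas an exact penalty term would be comparable with it. This loss cannot be avoided. We write a system of $m$ inequalities as $u\le0$, and denote the coordinate vectors by $e_i$.

**Theorem 4.3.** *Let $P$ be any $\kappa$-self-concordant penalty for $\{u\in\mathbb R^m:u\le0\}$, where $m\ge2$, and put $\zeta=(m-1)/(100\kappa)$. There is a constant $A_0$ such that, for every $0<\varepsilon\le1$,*

$$\min_jP\Big(\varepsilon e_j-\sum_{i\ne j}e_i\Big)\le A_0\,\varepsilon^{2+\zeta}.$$

**Proof.** Each $-e_i$ is a recession direction of the zero set of the convex function $P$. So $P$ is nondecreasing in each variable.

From an infeasible point $u$, move in the direction $-e_i$ through the distance $s=\frac14(P/\kappa H_{ii})^{1/2}$. By Lemma 2.1, the derivative $\partial_iP$ falls by at least $\frac12sH_{ii}$. It remains nonnegative, so at $u$

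$$PH_{ii}\le64\kappa(\partial_iP)^2.$$

It follows that $W=P^{-64\kappa}$ is convex along every infeasible segment parallel to an axis.

For $s\ge0$, let $u^j(s)=e_j-s\sum_{i\ne j}e_i$ and $L(s)=\min_jP(u^j(s))$. Fix $s$ and a minimizing index $j$. For $i\ne j$, put $u'=u^j(s)+(s+2)e_i$. Then

$$P(u')\ge P(u^i(s)+e_i)\ge4P(u^i(s))\ge4L(s).$$

The first inequality is monotonicity. The second holds because $\sqrt P$ is convex and vanishes at $u^i(s)-e_i$.

Thus $W(u')\le\frac14W(u^j(s))$. By convexity, $-(s+2)\partial_iW\ge\frac34W$ at $u^j(s)$. In terms of $P$,

$$\frac{\partial_iP}{P}\ge\frac3{256\kappa(s+2)}.$$

Summing over $i\ne j$ shows that the upper right derivative of $\log L$ is at most $-\zeta/(s+2)$. Hence $L(s)\le L(0)(1+s/2)^{-\zeta}$.

Finally, $P(\varepsilon u)\le\varepsilon^2P(u)$, because $\sqrt P$ is convex and vanishes at the origin. Taking $s=1/\varepsilon$ proves the theorem with $A_0=2^\zeta L(0)$. □

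By (3.3), the penalty obtained from (4.1) has $\kappa=Ck$ and is at least a constant times $\varepsilon^{2+2(m-1)/k}$ at the same points. The excess of the exponent over 2 is therefore optimal for every even $k$, up to an absolute factor. The theorem also shows that the separable penalties $(\sum_i(u_i)_+^k)^{2/k}$ are not self-concordant for any $\kappa$.

To see the effect on the method, choose an index $j$ that attains the minimum along a sequence $\varepsilon\to0$. Consider maximizing a scalar $\xi$ subject to $u_j=\xi\le0$ and $u_i=-1-\xi\le0$ for $i\neq j$. Along the sequence, the penalty at $\xi=\varepsilon$ is at most $A_0\varepsilon^{2+\zeta}$. Hence $\sqrt P$ is not exact for this problem.

Moreover, the minimizer of $-\mu\xi+P$ is at most $\varepsilon/2$ only if $\mu\le2A_0\varepsilon^{1+\zeta}$. As $\varepsilon\to0$, the main phase needs at least a constant times

$$(\sqrt\kappa+m/\sqrt\kappa)\log(1/\varepsilon)\ge2\sqrt m\log(1/\varepsilon)$$

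steps to reach such a value. This is a limit on the method of Section 2, for every choice of penalty for the orthant. It is not a lower bound for all algorithms.

## 5. Conclusions and future research

For linear semi-infinite programs with a nonempty bounded feasible set, driving the penalty parameter to zero need not be costly. When the violations are integrated over a convex family of constraints, the number of Newton steps needed to halve $\mu$ depends only on the power $k$. The dimension enters through the value of $\mu$ that must be reached, and balancing the two effects gives the square root familiar from interior methods. Theorem 4.3 shows that exactness and self-concordance conflict already for two inequalities. In the convex–concave case the integrals supply both: their powers guide Newton's method, and their quotients measure the violation.

Our counts assume that the penalty and its first two derivatives are evaluated exactly. In Theorems 3.4 and 4.1 these are low-order moments of log-concave densities, and it is natural to estimate them by sampling. We have not analysed the resulting errors, optimized the constants or carried out numerical experiments.

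Two theoretical questions remain. The first is which nonlinear dependence on $x$ can be allowed in Theorem 3.1. The second is whether Theorem 4.2 has a converse, or whether some cone admits a penalty that does substantially better than its best barrier.

## Appendix 1. Proof of Lemma 2.4

By convexity and Assumption 2, $h^T\nabla N(x)\le N_\infty(h)$ for all $h$ and all $x\notin X$. Hence

$$|\nabla N(x)|\le\Gamma,\qquad N(x)-\Gamma\le x^T\nabla N(x)\le N(x)+\Gamma,\tag{A1.1}$$

where the lower bound uses $N(0)\le\Gamma$.

Put $N_0=N(x_0)$, so that $4\Gamma\le N_0\le6\Gamma^3$. Then $x_0^Ty_0\ge\frac32N_0^2$ and $|y_0|\le2\Gamma N_0$. This gives $0<\mu_0\le12\Gamma^4$. The vector $-\mu_0c$ is the orthogonal projection of $y_0$ on the line spanned by $c$. Thus $d^Tx_0=0$, and both $d$ and $y(\tau)=y_0+\tau d$ have length at most $|y_0|$ for $0\le\tau\le1$.

Define the convex function

$$\psi(\tau)=\max_x\{y(\tau)^Tx-P(x)\},$$

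and let $x(\tau)$ be the maximizer. It lies outside $X$, because $y(\tau)\ne0$ while $\nabla P=0$ on $X$. Thus

$$\psi'=d^Tx(\tau),\qquad\psi''=d^TH(x(\tau))^{-1}d.$$

As $\psi'(0)=0$, we have $\psi\ge\psi(0)\ge\frac12N_0^2\ge8\Gamma^2$. On the other hand, (A1.1) gives $\psi\le N^2+2\Gamma N$ at $x(\tau)$. Hence

$$N(x(\tau))\ge2\Gamma,\qquad\psi(\tau)\le2P(x(\tau)).\tag{A1.2}$$

It follows that $|x(\tau)|\le2\Gamma N(x(\tau))$. Since $\psi\ge0$, we also have $N(x(\tau))^2\le|x(\tau)||y_0|$. So $|x(\tau)|\le4\Gamma^2|y_0|$, and

$$\psi(\tau),\ \psi'(\tau)\le16\Gamma^4N_0^2.\tag{A1.3}$$

Consider a step that starts with $\lambda(x,y(\tau))\le\frac1{64}$, as the first one does. For $\tau\le\tau'\le\tau+\Delta$ we have $\lambda(x,y(\tau'))\le\frac5{64}<\frac1{10}$. By Lemma 2.2 the Newton step restores the bound $\frac1{64}$, and $\|x(\tau')-x\|_x\le\frac15$. By Lemma 2.1,

$$H(x(\tau'))\preceq\tfrac53H(x),\qquad P(x(\tau))\le\tfrac53P(x).$$

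At every step except possibly the last, $\Delta\|d\|_x^*=\frac1{16}$. With (A1.2), this gives

$$\Delta\,\big(\psi'(\tau+\Delta)-\psi'(\tau)\big)\ge\frac35\cdot\frac{P(x)}{256\kappa}\ge\gamma^2\psi(\tau),\qquad\gamma=\frac1{40\sqrt\kappa}.$$

After the first such step, $\psi\psi'\ge\gamma^2N_0^4/4$. At each later one, $\psi$ increases by at least $\Delta\psi'(\tau)$. The product of the relative increases of $\psi$ and $\psi'$ is therefore at least $\gamma^2$, and $\psi\psi'$ grows by a factor of at least $1+\gamma$. By (A1.3), there are $O(\gamma^{-1}\log(\Gamma/\gamma))$ steps. □

## Appendix 2. Proof of Lemma 3.2

We use three standard facts.

* Marginals of log-concave functions are log-concave (Prékopa (1973)).
* A real log-concave random variable $Y$ with $EY^2=1$ satisfies $\Pr(|Y|>s)\le e^{1-s}$.
* If its standard deviation is positive, its density is at most the reciprocal of that standard deviation.

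For the last two, see Lovász and Vempala (2007, Section 5).

(i) We may assume that $\sigma(u_i)=1$ for each $i$. The upper bound follows from the tail estimate and Hölder's inequality.

For the lower bound, note that $\pi(|u_i|\le\frac1{100})\le\frac15$. If the standard deviation of $u_i$ is at least $\frac1{10}$, this follows from the bound on the density. Otherwise $|E_\pi u_i|>0.99$, and it follows from Chebyshev's inequality. So all three $|u_i|$ exceed $\frac1{100}$ with probability at least $\frac25$.

(ii) The cases $\ell=0$ and $u=0$ are trivial. By scaling, assume that $\sigma(g)=\sigma(\ell)=\sigma(u)=1$.

The function $\pi(g>r)$ is log-concave in $r$ and equals 1 at $r=0$. If its value at $r=\frac12$ were at most $e^{-1}$, it would be at most $e^{-2r}$ for all $r\ge\frac12$. We would then have $E_\pi g^2\le\frac14+e^{-1}<1$. Hence $\pi(g>\frac12)>e^{-1}$.

Let $\omega$ be any of the four functions $\exp((\pm\ell\pm u)/8)$, and define

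$$G(r)=\frac1{\nu(\Omega)}\int_{\{t\in T:\,g(t)>r\}}\omega\,d\nu,\qquad r\in\mathbb R.$$

The function $G$ is log-concave and nonincreasing. The tail estimate and the Cauchy–Schwarz inequality give $G(0)\le C$. By Chebyshev's inequality, $|\ell|\le4$ and $|u|\le4$ outside a set of $\pi$-measure at most $\frac18$. Hence $G(\frac12)\ge e^{-1}(e^{-1}-\frac18)$.

The slope of the chord of $\log G$ over $[0,\frac12]$ is thus at least $-C$. By concavity, for $0<r\le\frac12$,

$$G(r)\ge G(0)e^{-Cr},\qquad G(-2r)\le G(0)e^{2Cr}.$$

Consequently

$$\int_{\{|g|\le r\}}\omega\,d\nu\le\nu(\Omega)\big(G(-2r)-G(r)\big)\le C\nu(\Omega)\,r.\tag{A2.1}$$

Now divide $T$ into the sets on which $i-1\le|\ell|<i$, for $i=1,2,\dots$. Only finitely many of them are nonempty. On the $i$th set,

$$u^2\le Ce^{-i/8}\sum\omega,$$

where the sum is over the four choices of signs. On the same set, $|g|\le|s\ell|$ implies $|g|\le i|s|$. For all sufficiently small $|s|$, (A2.1) therefore gives

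$$\int_{\{|g|\le|s\ell|\}}u^2\,d\nu\le C\nu(\Omega)|s|\sum_{i\ge1}ie^{-i/8}\le C\nu(\Omega)|s|.\qquad\square$$
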